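# Two Knapsacks Push Robust Submodular Partitioning Below $1-1/e$

Claude

*Autonomous unpublished manuscript*

## Abstract

Constrained robust submodular partitioning asks for $m$ disjoint feasible blocks whose smallest value, under one monotone submodular function, is as large as possible. With any fixed number of knapsack constraints, a single block can be approximated within $1-1/e-\epsilon$. We show that this ratio does not carry over to partitioning when $m$ is part of the input and the weights are written in binary. Unless P = NP, no polynomial-time algorithm achieves $\frac{2e-1}{3e-1}+\epsilon\approx0.6201+\epsilon$ under two knapsack constraints. With a cardinality constraint added, the limit drops to $\frac{2e-2}{3e-2}+\epsilon\approx0.5584+\epsilon$. Both bounds hold for explicit weighted coverage functions. They persist if the algorithm may discard its $m^{1-\delta}$ worst blocks, for any fixed $\delta\in(0,1)$. To our knowledge, the best previous hardness bound for any fixed number of knapsacks was $1-1/e$.

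## 1 Introduction

When a dataset is divided among machines or mini-batches, each part should represent the whole and must fit the available resources. Wang, Zhou, Lavania & Bilmes [19] model this as *constrained robust submodular partitioning*. All $m$ blocks share one submodular function and one constraint, and the value of the worst block is maximized. For a down-closed constraint on which greedy selection of one block has ratio $\alpha$, their Min-Block Greedy has ratio $\frac{\alpha}{\alpha m+1}$. For a cardinality or matroid constraint, their Round-Robin Greedy has a constant ratio.

How far can such guarantees be improved? The obvious ceiling is the best ratio for one block. That ratio is $1-1/e$, up to an arbitrarily small loss, for any fixed number of knapsacks together with a matroid [6, 9, 16]. The known hardness of partitioning also stops at $1-1/e$ [3, 14, 17]. This leaves open the possibility that, for all these constraints, finding many good blocks is no harder to approximate than finding one.

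In this work, we rule out that possibility, assuming P ≠ NP. Two knapsack constraints suffice, such as a memory budget and a time budget on each machine. The table omits $\epsilon$ terms. As throughout the paper, $m$ is part of the input and weights are written in binary.

| Constraint on each block | Ratio for one block | Previous hardness for partitioning | This work |
|---|---|---|---|
| Two knapsacks | $0.6321$ | $0.6321$ | $\frac{2e-1}{3e-1}\approx0.6201$ |
| Two knapsacks and cardinality | $0.6321$ | $0.6321$ | $\frac{2e-2}{3e-2}\approx0.5584$ |

The earlier $1-1/e$ bound shows that the *average* block is poor. Our reduction uses the minimum. Any sufficiently good solution must contain a perfect matching between two kinds of valuable items. The knapsacks make this matching encode a graph coloring, and a monochromatic clique forces many blocks to share one small pool of the remaining items. A block can escape the pool by giving up one of its valuable items, but the hardness of maximum coverage keeps it from recovering the loss.

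We do not improve on $1-1/e$ for a single knapsack or a single matroid, and we do not claim that the two new constants are optimal.

## 2 Related Work

Golovin [12] studies max-min allocation with submodular utilities. For a common function without constraints, Wei et al. [20] give a ratio of $1/m$, Barman & Krishna Murthy [1] give $\frac{1-1/e}{3}$, Ghodsi et al. [11] give $1/3$, Ben Uziahu & Feige [2] give $10/27$, and Boehmer [3] gives $2/5$. Wang et al. [19] add constraints on the blocks. They obtain $\frac{(1-1/e)^2}{3}$ for cardinality, $\frac{1-1/e}{5}$ for a matroid, and $(m+\frac{2}{1-1/e})^{-1}$ for one knapsack. Cotter et al. [8] give guarantees for a fraction of the blocks. On the negative side, the welfare lower bounds of Khot et al. [14] and Mirrokni et al. [17] imply hardness $1-1/e$, which is the bound recorded in [3].

For a modular function and one knapsack, Caprara et al. [4] prove hardness $2/3$, and Chen et al. [7] give a matching $(2/3-\epsilon)$-approximation. Hummel [13] discusses the same hardness bound for hereditary set systems. These are the closest precedents for a loss caused by partitioning under budgets. Since $2/3>1-1/e$, they give no separation for submodular functions.

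Our reduction starts from two known gap problems. The first is Feige's maximum coverage problem [9]. The second is the monochromatic clique problem, used implicitly by Chekuri & Khanna [5] for vector scheduling and studied further by Sandeep [18]. Those scheduling reductions spend one resource dimension per clique, whereas we have two dimensions in total. Testing equality with two oppositely ordered weights is a standard device in two-dimensional packing; see, e.g., Kulik & Shachnai [15]. Our contribution is the matching construction that makes the two gaps compound under one function and one pair of budgets.

## 3 Preliminaries and Formulation

Let $V$ be a ground set of items. In a *weighted coverage function*, each item covers a subset of a finite universe whose points have nonnegative masses, and $f(A)$ is the total mass covered by $A\subseteq V$. Such a function is normalized, monotone and submodular. It is also a facility location function: $f(A)=\sum_x\max_{v\in A}\mathrm{sim}(x,v)$, where $\mathrm{sim}(x,v)$ is the mass of $x$ if $v$ covers $x$, and zero otherwise.

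A *knapsack constraint* requires $\sum_{v\in A}w(v)\le W$, for nonnegative integer weights and budget written in binary. A *cardinality constraint* is the case of unit weights. Given the family $\mathcal C$ of feasible blocks and an integer $m$, the problem is

$$\mathrm{OPT}=\max\Big\{\min_{j\in[m]}f(A_j)\;:\;A_1,\dots,A_m\in\mathcal C\text{ pairwise disjoint}\Big\}.\tag{1}$$

As in [19], items may remain unassigned.

### 3.1 The Two Gap Problems

**Lemma 1 (Maximum Coverage [9, 10]).** *For every $\eta>0$, there are an integer $L$ and a polynomial-time map from 3-CNF formulas $\varphi$ to triples $(U,\mathcal S,k)$, where $\mathcal S$ is a family of subsets of $U$ and each point lies in at most $L$ of them, with the following properties.*

- *If $\varphi$ is satisfiable, some $k$ sets of $\mathcal S$ cover $U$.*
- *Otherwise, any $k$ sets cover at most $(1-1/e+\eta)|U|$ points.*

The bound $L$ holds in Feige's construction because, for fixed $\eta$, there are constantly many provers and possible answers. Feige & Vondrák [10] use this regular form.

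**Lemma 2 (Monochromatic Clique [5, 18, 21]).** *For every integer $K\ge2$, there is a polynomial-time map from 3-CNF formulas $\varphi$ to pairs $(G,q)$, where $G$ is a graph on $[N]$ and $q\le N$, with the following properties.*

- *If $\varphi$ is satisfiable, $G$ has a proper $q$-coloring.*
- *Otherwise, every map $[N]\to[q]$ is constant on some $K$-clique of $G$.*

Appendix A recalls how Lemma 2 follows from the hardness of graph coloring.

## 4 Hardness under Two Knapsack Constraints

**Theorem 1 (Two Knapsacks).** *Fix $\epsilon>0$. Unless P = NP, no polynomial-time algorithm approximates Eq. (1) within $\frac{2e-1}{3e-1}+\epsilon$ when $f$ is an explicit weighted coverage function and $\mathcal C$ consists of two knapsack constraints.*

We give one construction with two variants. The second is used in Section 5.

**Parameters.** Fix a rational $\eta\in(0,1/10)$ and a rational $\beta$ with

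$$1-1/e+2\eta\le\beta\le1-1/e+3\eta.$$

Apply Lemma 1 to a formula $\varphi$. Apply Lemma 2 to the same formula with $K=\lceil L/\eta\rceil$. We may assume $k\ge2/\eta$, since otherwise enumerating all choices of $k$ sets decides $\varphi$ in polynomial time.

- In **Variant I**, set $\gamma=1$. The only constraints are the two knapsacks below.
- In **Variant II**, set $\gamma=\beta$. Every block must also have at most $k+2$ items.

**Stages.** List all pairs $(Q,c)$, where $Q$ is a clique of $G$ with $1\le|Q|\le K$ and $c\in[q]$, as

$$(Q_1,c_1),\dots,(Q_T,c_T),\qquad c_1\ge c_2\ge\dots\ge c_T.$$

We call $t\in[T]$ a *stage*. The stages with $c_t=c$ form a nonempty interval, called *phase* $c$. For $0\le t\le T$, *boundary* $t$ lies between stages $t$ and $t+1$. Stages $0$ and $T+1$ are used only in notation and have no items.

**Items.** There are three kinds.

1. *Anchors.* There is one anchor for each stage $t\in[T]$, vertex $i\in[N]$ and color $c\in[q]$.
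2. *Links.* Each vertex $i$ has one link of each color at every boundary $1,\dots,T-1$. It also has $q-1$ links of color $1$ at boundary $0$, and one link of color $1$ at boundary $T$.
3. *Fillers.* Each stage has one *light* copy and $Nq$ *heavy* copies of $\mathcal S$. Each set in each copy is a separate item.

Every vertex has $Tq$ anchors and $Tq$ links. We ask for $m=NTq$ blocks.

The *level* of an anchor or link with vertex $i$ and color $c$ is $(i-1)q+c$. A link of vertex $i$ at boundary $t\ge1$ is *marked* if $i\in Q_t$ and its color is $c_t$. An anchor of stage $t$ is *adjacent* to the links at boundaries $t-1$ and $t$. It forms a *pinched pair* with a link if that link is at boundary $t$, is marked, and has the same level as the anchor.

**The function.** The universe is $U\cup\{z_{-1},z_0,\dots,z_{T+1}\}\cup\{z_*\}$. Each point of $U$ has mass $1/|U|$, each $z_t$ has mass $\beta$, and $z_*$ has mass $\gamma-\beta\ge0$.

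- A filler covers its subset of $U$.
- A link at boundary $t$ covers $z_t$.
- An anchor of stage $t$ covers $\{z_*,z_{t-2}\}$ if $t$ is odd, and $\{z_*,z_{t+1}\}$ if $t$ is even.

Thus an anchor has value $\gamma$, a link has value $\beta$, and an adjacent pair has value $\gamma+\beta$.

**The knapsacks.** Put

$$D=k^2+k+1,\qquad B=(Nq+1)D,\qquad P=T+3,\qquad M=B^{P+1}.$$

For $0\le t\le T+1$, define $p(t)=t$ if $t$ is odd and $p(t)=t+2$ if $t$ is even. These numbers are distinct and lie in $[P]$.

One *unit of stage $t$* is $B^{p(t)}$ in knapsack 1 and $B^{P-p(t)}$ in knapsack 2. The *main* knapsack of stage $t$ is knapsack 1 if $t$ is odd and knapsack 2 if $t$ is even. The other is its *side* knapsack.

Both budgets equal $2M$. We specify an anchor by its *room*, which is $2M$ minus its weight. In units of their own stage, anchors and fillers are given by the following table.

| | Main knapsack | Side knapsack |
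|---|---|---|
| Room of an anchor of level $\lambda$ | $\lambda D+k^2+k$ | $k+1$ |
| Weight of a light filler | $1$ | $1$ |
| Weight of a heavy filler | $k+1$ | $1$ |

A link of level $\lambda$ at boundary $t$ has the following weights.

- In the main knapsack of stage $t$, it weighs $\lambda D$ units of stage $t$, plus $k^2$ such units if it is marked.
- In the main knapsack of stage $t+1$, it weighs $\lambda D$ units of stage $t+1$.

Consecutive stages have different main knapsacks, so this defines both weights.

Every room and every weight of a link or filler is between $1$ and $B-1$ of the units used to define it. In particular, it lies in $[1,M)$. All numbers have $O(T\log B)$ bits, and the construction takes polynomial time for fixed $\eta$.

**Properties of the instance.** The following lemmas hold in both variants. Write

$$\theta=\gamma+\beta+\eta.$$

**Lemma 3 (Items That Fit with an Anchor).** *Let a feasible block $A$ contain an anchor $a$ of stage $t$.*

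1. *$A$ has no other anchor. It has at most $k+1$ fillers, all from stage $t$.*
2. *Every link in $A$ is either adjacent to $a$ or covers a point that $a$ already covers.*
3. *Every adjacent link in $A$ has level at most that of $a$.*
4. *If $A$ contains a pinched pair, all its fillers are light.*

**Lemma 4 (Completeness).** *If $\varphi$ is satisfiable, there are $m$ disjoint feasible blocks, each containing an anchor and having value $\gamma+\beta+1$.*

**Lemma 5 (Blocks above the Threshold).** *If $\varphi$ is unsatisfiable, every feasible block of value greater than $\theta$ contains a link. If it contains exactly one link, it also contains an anchor adjacent to that link.*

**Lemma 6 (Soundness).** *If $\varphi$ is unsatisfiable, then $\mathrm{OPT}\le\theta$.*

The proofs are in Appendix A. For soundness, suppose that every block exceeds $\theta$. There are only $m$ links, so the blocks define a perfect matching between links and anchors. The levels force this matching to describe, for each vertex, a nonincreasing sequence of colors along the stages. Because the phases are listed in decreasing order, the sequence equals some color $c$ throughout phase $c$. We give the vertex that color. A monochromatic $K$-clique then yields $K$ pinched pairs in one stage, and one light copy of $\mathcal S$ cannot serve them all.

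## 5 Hardness with a Cardinality Constraint or Discarded Blocks

In Variant I, a block without an anchor can collect enough fillers to cover $U$. Anchors need value $1$ so that giving one up does not pay. A cardinality constraint limits the fillers of every block, which lets us lower the anchor value to $\beta$ and widen the gap.

**Theorem 2 (Two Knapsacks and Cardinality).** *Fix $\epsilon>0$. Unless P = NP, no polynomial-time algorithm approximates Eq. (1) within $\frac{2e-2}{3e-2}+\epsilon$ when $f$ is an explicit weighted coverage function and $\mathcal C$ consists of two knapsack constraints and a cardinality constraint.*

A cardinality constraint is both a knapsack and a matroid, so we obtain the following.

**Corollary 1 (Further Constraint Classes).** *The bound of Theorem 2 holds for any fixed number $d\ge3$ of knapsacks, and for one matroid with any fixed number $d\ge2$ of knapsacks.*

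One block can be approximated within $1-1/e-\epsilon$ in all these classes [6, 16]. Thus, unless P = NP, a polynomial-time partitioning algorithm for them retains at most a fraction $\frac{2e}{3e-2}\approx0.8833$ of the single-block ratio.

The soundness proof exhibits only one poor block. The next result shows that ignoring a few blocks does not help.

**Theorem 3 (Discarded Blocks).** *Fix $\delta\in(0,1)$. Theorems 1 and 2 remain true if the algorithm's solution is evaluated after deleting its $\lfloor m^{1-\delta}\rfloor$ worst blocks, while OPT is still defined by Eq. (1).*

All three theorems also hold for randomized algorithms with guarantees in expectation, unless NP = RP. The proofs are in Appendix B.

## 6 Conclusions

Assuming P ≠ NP, robust submodular partitioning is strictly harder to approximate than the selection of one block once there are two knapsack constraints. The exact thresholds remain open.

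The reduction uses two oppositely ordered weight scales to separate the stages, and its weights are exponentially large in value. It therefore does not decide whether hardness below $1-1/e$ holds for one knapsack, for one matroid, or for a fixed number of knapsacks with polynomially bounded weights.

## A Proofs for Two Knapsack Constraints

**Derivation of Lemma 2 (following [5]).** For every $\xi>0$, it is NP-hard to distinguish $\chi(G)\le N^{\xi}$ from $\chi(G)\ge N^{1-\xi}$, where $\chi$ is the chromatic number [21]. Take $\xi=1/(3K)$ and $q=\lfloor N^\xi\rfloor$.

By Ramsey's theorem, a graph on $s$ vertices with no $K$-clique has an independent set of size $\lfloor s^{1/K}\rfloor$. Repeatedly removing such sets properly colors any $K$-clique-free graph on at most $N$ vertices with $O(N^{1-1/K}\log N)$ colors. A map $[N]\to[q]$ with no monochromatic $K$-clique would therefore give $\chi(G)=O(N^{1-2\xi}\log N)$, which is less than $N^{1-\xi}$ for large $N$. □

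**Proof of Lemma 3 (Items That Fit with an Anchor).** Every anchor weighs more than $M$, so two anchors exceed the budget.

The room of $a$ is less than $B^{p(t)+1}$ in knapsack 1 and less than $B^{P-p(t)+1}$ in knapsack 2. Consider another item of $A$. Suppose its first weight is defined in units of stage $s$ and its second in units of stage $s'$. Each weight is at least one unit, so

$$p(s)\le p(t)\le p(s').\tag{2}$$

For a filler, $s=s'$, and Eq. (2) gives $s=t$. Each filler takes one of the $k+1$ units of side room. This proves part 1.

For a link at boundary $b$, $s$ is the odd member of $\{b,b+1\}$ and $s'$ is the even member.

- If $b$ is even, Eq. (2) reads $b+1\le p(t)\le b+2$. Hence $t\in\{b,b+1\}$, and the link is adjacent to $a$.
- If $b$ is odd, Eq. (2) reads $b\le p(t)\le b+3$. Hence $t\in\{b-1,b,b+1,b+2\}$. If $t=b-1$, then $t$ is even and $a$ covers $z_{t+1}=z_b$. If $t=b+2$, then $t$ is odd and $a$ covers $z_{t-2}=z_b$. In the other two cases the link is adjacent.

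This proves part 2.

Let $a$ have level $\lambda$. An adjacent link of level $\lambda'$ takes at least $\lambda'D$ units of its main room. That room is $\lambda D+k^2+k<(\lambda+1)D$, so $\lambda'\le\lambda$. This proves part 3.

In a pinched pair, the link takes $\lambda D+k^2$ units and leaves $k$. A heavy filler needs $k+1$, which proves part 4. □

**Proof of Lemma 4 (Completeness).** Let $\psi$ be a proper $q$-coloring of $G$. Match the anchors and links of each vertex $i$ as follows.

- The anchor of stage $t$ and color $\psi(i)$ takes the link of that color at boundary $t$. For $t=T$, it takes the only link of $i$ at boundary $T$.
- An anchor of stage $t$ and color $c\ne\psi(i)$ takes the link of color $c$ at boundary $t-1$. For $t=1$, these $q-1$ anchors take the $q-1$ links of $i$ at boundary $0$.

Every link is used once, by an adjacent anchor of at least its level.

If vertex $i$ has a pinched pair in stage $t$, then $i\in Q_t$ and $\psi(i)=c_t$. Since $\psi$ is proper and $Q_t$ is a clique, each stage has at most one pinched pair. Give that pair the light copy of $\mathcal S$, and give every other pair of the stage its own heavy copy. Each pair forms a block with $k$ fillers from its copy that cover $U$. These $m$ blocks are disjoint, have $k+2$ items each, and have value $\gamma+\beta+1$.

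It remains to check the knapsacks. Consider a block whose anchor has stage $t$ and level $\lambda$.

*Main knapsack.* In a pinched pair, the link and fillers take exactly $\lambda D+k^2+k$ units. In any other pair, the link takes at most $\lambda D$ units. Indeed, it carries the extra $k^2$ in this knapsack only if its level is smaller than $\lambda$, and $k^2<D$. The heavy fillers take $k^2+k$ units, so the block fits.

*Side knapsack.* Here the link's weight is less than $B$ units of a stage $s\in\{t-1,t+1\}$. If $t$ is odd, this is knapsack 2 and $p(s)>p(t)$. If $t$ is even, this is knapsack 1 and $p(s)<p(t)$. In both cases the link weighs less than one unit of stage $t$. The fillers take $k$ units, and the room is $k+1$. □

**Proof of Lemma 5 (Blocks above the Threshold).** Take a list of $k+2$ sets of $\mathcal S$ and keep $k$ of them uniformly at random. Each covered point stays covered with probability at least $k/(k+2)$. By Lemma 1 and $k\ge2/\eta$, any collection of at most $k+2$ fillers therefore covers mass at most

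$$\Big(1+\frac2k\Big)(1-1/e+\eta)\le1-1/e+2\eta\le\beta.\tag{3}$$

Suppose a feasible block has no anchor. Its fillers cover mass at most $\gamma$. In Variant I, this is because $U$ has mass $1$. In Variant II, it follows from the cardinality constraint and Eq. (3). If the block has at most one link, its value is thus at most $\gamma+\beta<\theta$.

Suppose instead that the block has an anchor but no link adjacent to it. By Lemma 3, the anchor is unique, the links add no value, and there are at most $k+1$ fillers. By Eq. (3), the value is again at most $\gamma+\beta<\theta$. These two cases give both claims. □

**Proof of Lemma 6 (Soundness).** Suppose that $m$ disjoint feasible blocks all have value greater than $\theta$.

*Step 1: a perfect matching.* There are exactly $m$ links, so Lemma 5 gives each block exactly one. By Lemmas 3 and 5, each block also has exactly one anchor, which is adjacent to its link and has at least its level. There are $m$ anchors, so the blocks define a perfect matching.

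In each matched pair, the link's vertex index is at most the anchor's. Every vertex has equally many links and anchors, so the two sums of vertex indices are equal. Hence the two items in each pair belong to the same vertex.

*Step 2: a monotone sequence.* Fix a vertex $i$ and consider only its items. Its $q-1$ links at boundary $0$ must go to stage $1$. Exactly one anchor of stage $1$ therefore takes a link at boundary $1$. If $T>1$, the other $q-1$ links at that boundary go to stage $2$. By induction, exactly one anchor of each stage $t$ takes a link at boundary $t$.

Let $x_t$ be the color of this anchor and $y_t$ the color of its link. The level condition gives $y_t\le x_t$.

For $t<T$, the other links at boundary $t$ have colors $[q]\setminus\{y_t\}$. They are matched to the anchors of stage $t+1$ with colors $[q]\setminus\{x_{t+1}\}$. Each link's color is at most its anchor's. Summing these inequalities gives $x_{t+1}\le y_t$. Thus

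$$q\ge x_1\ge y_1\ge x_2\ge y_2\ge\dots\ge x_T\ge y_T\ge1.\tag{4}$$

*Step 3: a coloring.* Let $\ell(c)$ be the last stage of phase $c$. Define $\psi(i)$ as the largest $c\in[q]$ with $y_{\ell(c)}\ge c$. It exists because $c=1$ qualifies. We claim that

$$x_t=y_t=\psi(i)\quad\text{for every stage }t\text{ in phase }\psi(i).\tag{5}$$

Write $c=\psi(i)$. By Eq. (4), all these terms are at least $y_{\ell(c)}\ge c$. If $c=q$, they are also at most $c$. If $c<q$, maximality gives $y_{\ell(c+1)}\le c$. Phase $c$ comes after phase $c+1$, so Eq. (4) again bounds them by $c$. This proves Eq. (5).

*Step 4: a crowded stage.* By Lemma 2, the map $\psi$ takes a single value $c$ on some $K$-clique $Q$. Let $t$ be the stage with $(Q_t,c_t)=(Q,c)$. By Eq. (5), for every $i\in Q$, the anchor of vertex $i$ and color $c$ in stage $t$ is matched to the link of vertex $i$ and color $c$ at boundary $t$. That link is marked, so the pair is pinched.

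By Lemma 3, these $K$ blocks take all their fillers from the one light copy of $\mathcal S$ in stage $t$. The blocks are disjoint, so each point of $U$ is covered by at most $L$ of them. One of them therefore covers mass at most $L/K\le\eta$ in $U$. Its value is at most $\gamma+\beta+\eta=\theta$, a contradiction. □

**Proof of Theorem 1 (Two Knapsacks).** By Lemmas 4 and 6, an algorithm whose ratio exceeds

$$\frac{\gamma+\beta+\eta}{\gamma+\beta+1}\tag{6}$$

returns a solution of value greater than $\theta$ exactly when $\varphi$ is satisfiable. In Variant I, $\gamma=1$. As $\eta\to0$, the quantity in Eq. (6) tends to $\frac{2-1/e}{3-1/e}=\frac{2e-1}{3e-1}$. Choose $\eta$ so that it is within $\epsilon/2$ of this limit. □

## B Proofs for a Cardinality Constraint and Discarded Blocks

**Proof of Theorem 2 (Two Knapsacks and Cardinality).** Use Variant II, where $\gamma=\beta$. As $\eta\to0$, the quantity in Eq. (6) tends to $\frac{2-2/e}{3-2/e}=\frac{2e-2}{3e-2}$. The argument for Theorem 1 applies. □

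**Proof of Theorem 3 (Discarded Blocks).** Start with either variant, and let $m_0$ be its number of blocks. Take $r=(3m_0)^{\lceil1/\delta\rceil}$ copies of its items, indexed by $h=0,\dots,r-1$. Each item covers the same points as its original.

In copy $h$, multiply the anchor rooms and the link and filler weights by $M^h$ in knapsack 1 and by $M^{r-1-h}$ in knapsack 2. Set both budgets to $2M^r$, and define each anchor weight as the budget minus its room. Keep the cardinality constraint in Variant II. Ask for $m=rm_0$ blocks. This instance has polynomial size for fixed $\delta$ and $\eta$.

Two anchors still exceed the budget. An anchor of copy $h$ has room less than $M^{h+1}$ in knapsack 1, which excludes all items of later copies. Its room in knapsack 2 is less than $M^{r-h}$, which excludes all items of earlier copies. The feasible blocks containing an anchor are thus exactly the original feasible blocks containing an anchor, taken within one copy.

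If $\varphi$ is satisfiable, applying Lemma 4 to every copy gives $\mathrm{OPT}\ge\gamma+\beta+1$.

Suppose $\varphi$ is unsatisfiable. Lemma 5 still holds: blocks with anchors are unchanged, and its argument for blocks without anchors does not use the knapsacks. Fix a solution. Call a link *settled* if it is the only link in a block of value greater than $\theta$.

If all $m_0$ links of one copy were settled, their blocks would contain anchors and lie within that copy, contradicting Lemma 6. The number $u$ of unsettled links is therefore at least $r$. Every block of value greater than $\theta$ contains either one settled link or at least two unsettled links. The number of such blocks is at most

$$(m-u)+u/2\le m-r/2.$$

Since $r^\delta\ge3m_0$, we have $m^{1-\delta}\le r^{1-\delta}m_0\le r/3<r/2$. A block of value at most $\theta$ thus remains after the deletion, and the gap in Eq. (6) is preserved. □

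**Randomized algorithms.** In all the instances above, $f(V)\le T+5$. Suppose an algorithm attains one of the excluded ratios in expectation, with $\eta$ chosen as in the proof of Theorem 1. On a satisfiable formula, its expected value is at least $\theta+\epsilon/2$. It therefore exceeds $\theta$ with probability at least $\frac{\epsilon}{2(T+5)}$. On an unsatisfiable formula, it never exceeds $\theta$. Polynomially many repetitions would place 3-SAT in RP. □
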